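# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: A SHORT PROOF OF SUFFICIENT CONDITIONS FOR ABADIE-TYPE CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achtziger and Kanzow showed that a mathematical program with vanishing constraints satisfies a modified Abadie constraint qualification if its constraint functions are affine or obey a condition of Mangasarian-Fromovitz type. They also showed that this qualification yields multipliers at a local minimum. We give a short, self-contained proof. The feasible points that realize a tangent direction are obtained as unconstrained minimizers of one explicit function. No implicit function theorem, variational principle or error bound is needed. Under the Mangasarian-Fromovitz type condition and in the absence of bi-active indices, the same argument gives the standard Abadie constraint qualification.

**Key Words.** Vanishing constraints, Abadie constraint qualification, tangent cone, optimality conditions, proximal step.

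## 1 Introduction

Let $f,g_i,h_j,G_i,H_i:\mathbb R^n\to\mathbb R$ be continuously differentiable. Our subject is the *mathematical program with vanishing constraints*

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le 0 && (i=1,\dots,m),\\
& h_j(x)=0 && (j=1,\dots,p),\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0 && (i=1,\dots,l).
\end{aligned}\tag{1}
$$

Achtziger and Kanzow [1] introduced this class as a model for topology optimization, where a stress bound $G_i(x)\le0$ is imposed only if the amount $H_i(x)$ of material is positive. The products in (1) tend to destroy the usual constraint qualifications, and [1] therefore proposes a modified Abadie constraint qualification (modified ACQ).

The main result of [1] has two parts. Modified ACQ holds if the constraint functions are affine or satisfy an MFCQ-type condition [1, Theorems 5.4 and 5.6]. At a local minimum, modified ACQ alone implies a KKT-type condition [1, Theorem 5.3]. We prove both parts. We also obtain the companion results on standard ACQ when no pair $G_i,H_i$ vanishes simultaneously at the point [1, Theorem 4.4], and on unique multipliers under linear independence [1, Theorems 4.6 and 5.7]. No hypothesis is added, although one misprinted index set has to be corrected, see Example 4.5.

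The difficult step is to find feasible points along a direction that satisfies the linearized constraints. Existing proofs construct a curve by the implicit function theorem [1, 13] or first establish an error bound [4, 9, 12]. We instead minimize the scaled constraint violation plus the squared distance to the given direction, and observe that the minimizer is exactly feasible. The ingredients come from classical penalty and regularity arguments [4, 6, 8, 10].

Section 2 contains this construction. Sections 3 and 4 apply it to the standard and the modified Abadie constraint qualification, respectively. Section 5 compares the proof with earlier ones and identifies the borrowed ideas. No cited result is used in the proofs. Throughout, $\|\cdot\|$ is the Euclidean norm.

## 2 Construction of Feasible Points

Let $X$ be the feasible set of (1), and fix $x^*\in X$. As in [1], put $J:=\{1,\dots,p\}$ and $I_g:=\{i\mid g_i(x^*)=0\}$, and partition $\{1,\dots,l\}$ into

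$$I_{+0},\quad I_{+-},\quad I_{0+},\quad I_{00},\quad I_{0-},$$

where the two subscripts are the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. Write $I_+:=I_{+0}\cup I_{+-}$ and $I_0:=I_{0+}\cup I_{00}\cup I_{0-}$.

A vector $d$ lies in the *tangent cone* $\mathcal T(x^*)$ if $x^*+t_kv^k\in X$ for some $t_k\downarrow0$ and $v^k\to d$. For such sequences and any differentiable function $\psi$,

$$\frac{\psi(x^*+t_kv^k)-\psi(x^*)}{t_k}\to\nabla\psi(x^*)^Td. \tag{2}$$

We collect some of the functions that vanish at $x^*$ in two families with disjoint index sets $\mathcal E$ and $\mathcal I$:

$$
\begin{aligned}
(c_\nu)_{\nu\in\mathcal E}:&\qquad h_j\ (j\in J),\quad -H_i\ (i\in I_{0+}),\\
(c_\nu)_{\nu\in\mathcal I}:&\qquad g_i\ (i\in I_g),\quad -H_i\ (i\in I_{00}\cup I_{0-}),\quad G_i\ (i\in I_{00}\cup I_{+0}).
\end{aligned}\tag{3}
$$

In this notation, the *modified linearized cone* of [1] is

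$$\mathcal L^{\rm MOD}(x^*):=\{d\mid \nabla c_\nu(x^*)^Td=0\ (\nu\in\mathcal E),\ \ \nabla c_\nu(x^*)^Td\le0\ (\nu\in\mathcal I)\}.$$

It is the linearization of the system

$$c_\nu(x)=0\quad(\nu\in\mathcal E),\qquad c_\nu(x)\le0\quad(\nu\in\mathcal I). \tag{4}$$

**Lemma 2.1** *Every solution $x$ of (4) that is sufficiently close to $x^*$ belongs to $X$.*

**Proof.** Those functions $g_i,G_i,H_i$ that are nonzero at $x^*$ keep their sign nearby. Together with (4), this gives $g(x)\le0$, $h(x)=0$, $H_i(x)=0$ for $i\in I_{0+}$, and $H_i(x)\ge0\ge G_i(x)$ for every other $i$. $\square$

The assumptions of [1, Theorems 5.6 and 5.7] now read as follows.

- **(M)** The gradients $\nabla c_\nu(x^*)$, $\nu\in\mathcal E$, are linearly independent, and some $\hat d$ satisfies $\nabla c_\nu(x^*)^T\hat d=0$ for $\nu\in\mathcal E$ and $\nabla c_\nu(x^*)^T\hat d<0$ for $\nu\in\mathcal I$.
- **(L)** The gradients $\nabla c_\nu(x^*)$, $\nu\in\mathcal E\cup\mathcal I$, are linearly independent.

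Under (L), the numbers $\nabla c_\nu(x^*)^T\hat d$ can be prescribed at will, so (L) implies (M). The next lemma is the core of the paper.

**Lemma 2.2** *If (M) holds at $x^*\in X$, then $\mathcal L^{\rm MOD}(x^*)\subseteq\mathcal T(x^*)$.*

**Proof.** Let $r$ be the residual of (4), that is, $r_\nu:=c_\nu$ for $\nu\in\mathcal E$ and $r_\nu:=\max\{c_\nu,0\}$ for $\nu\in\mathcal I$. Take $d\in\mathcal L^{\rm MOD}(x^*)$. From $c_\nu(x^*+td)=t\nabla c_\nu(x^*)^Td+o(t)$ we get $\|r(x^*+td)\|=o(t)$ as $t\downarrow0$.

For $t>0$, the continuous and coercive function

$$\Phi_t(v):=\frac1t\,\|r(x^*+tv)\|+\|v-d\|^2 \tag{5}$$

has a global minimizer $v_t\in\mathbb R^n$. Since

$$\|v_t-d\|^2\le\Phi_t(v_t)\le\Phi_t(d)\to0,$$

we have $v_t\to d$ and $x_t:=x^*+tv_t\to x^*$. By Lemma 2.1, it suffices to show that $r(x_t)=0$ for all small $t$.

Suppose that $r(x_t)\ne0$ along a sequence $t\downarrow0$. The function $s\mapsto\max\{s,0\}^2$ has derivative $2\max\{s,0\}$, so $\nabla(r_\nu^2)=2r_\nu\nabla c_\nu$ for every $\nu$. For these $t$, the function $\Phi_t$ is therefore differentiable at $v_t$, and $\nabla\Phi_t(v_t)=0$ reads

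$$\sum_\nu\frac{r_\nu(x_t)}{\|r(x_t)\|}\,\nabla c_\nu(x_t)=2(d-v_t). \tag{6}$$

Along a subsequence, the unit vectors $r(x_t)/\|r(x_t)\|$ converge to some $y$, and

$$\sum_\nu y_\nu\nabla c_\nu(x^*)=0,\qquad y_\nu\ge0\quad(\nu\in\mathcal I),\qquad\|y\|=1 .$$

The scalar product of the first equation with $\hat d$ shows that $y_\nu=0$ for $\nu\in\mathcal I$. Linear independence then gives $y_\nu=0$ for $\nu\in\mathcal E$. This contradicts $\|y\|=1$. $\square$

## 3 The Standard Abadie Constraint Qualification

The ordinary linearized cone $\mathcal L(x^*)$ of (1) consists of all $d$ with

$$
\begin{aligned}
&\nabla g_i(x^*)^Td\le0\quad(i\in I_g), &&\nabla h_j(x^*)^Td=0\quad(j\in J),\\
&\nabla H_i(x^*)^Td\ge0\quad(i\in I_0), &&\nabla(G_iH_i)(x^*)^Td\le0\quad(i\in I_0\cup I_{+0}).
\end{aligned}
$$

Standard ACQ is the equality $\mathcal T(x^*)=\mathcal L(x^*)$. When $I_{00}=\emptyset$, conditions (M) and (L) are exactly VC-MFCQ and VC-LICQ of [1, Definitions 4.3 and 4.5]. The following statement is thus [1, Theorem 4.4], here for any feasible point.

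**Theorem 3.1** *Let $x^*\in X$ satisfy $I_{00}=\emptyset$ and (M). Then standard ACQ holds at $x^*$.*

**Proof.** Let $d\in\mathcal L(x^*)$. For $i\in I_{0+}$, the gradient of $G_iH_i$ at $x^*$ is a positive multiple of $\nabla H_i(x^*)$, which forces $\nabla H_i(x^*)^Td=0$. For $i\in I_{+0}$, it is a positive multiple of $\nabla G_i(x^*)$, which gives $\nabla G_i(x^*)^Td\le0$. As $I_{00}=\emptyset$, this proves the first inclusion in

$$\mathcal L(x^*)\subseteq\mathcal L^{\rm MOD}(x^*)\subseteq\mathcal T(x^*)\subseteq\mathcal L(x^*).$$

The second is Lemma 2.2. The third follows by applying (2) to each active constraint of (1). $\square$

## 4 The Modified Abadie Constraint Qualification

From now on, $I_{00}$ is arbitrary.

**Definition 4.1** ([1]) *A point $x^*\in X$ satisfies modified ACQ if $\mathcal L^{\rm MOD}(x^*)\subseteq\mathcal T(x^*)$.*

As in [1], multipliers are obtained from this inclusion by Farkas' lemma. So that no work is hidden in a citation, we include a proof, following the inductive argument of Bartl [2].

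**Lemma 4.2** *Let $a_1,\dots,a_q,b$ be linear functionals on a real vector space $V$. Suppose that $b(d)\le0$ whenever $a_i(d)\le0$ for all $i$. Then $b=\sum_i y_ia_i$ with all $y_i\ge0$.*

**Proof.** We use induction on $q$, for all $V$ at once. If $q=0$, then $b(\pm d)\le0$ for all $d$, so $b=0$.

Let $q\ge1$. If the hypothesis remains true without $a_q$, use induction and take $y_q=0$. Otherwise, some $e\in V$ has $a_i(e)\le0$ for $i<q$ and $b(e)>0$. Then $a_q(e)>0$, and we scale $e$ so that $a_q(e)=1$. Induction applied to the space $\ker a_q$ gives $y_1,\dots,y_{q-1}\ge0$ such that $w:=b-\sum_{i<q}y_ia_i$ vanishes on $\ker a_q$. Since $d-a_q(d)e\in\ker a_q$ for every $d$, we obtain $w=w(e)\,a_q$. Finally, $y_q:=w(e)\ge b(e)>0$. $\square$

**Theorem 4.3** *If a local minimum $x^*$ of (1) satisfies modified ACQ, then there are multipliers with*

$$\nabla f(x^*)+\sum_{i=1}^m\lambda_i\nabla g_i(x^*)+\sum_{j\in J}\mu_j\nabla h_j(x^*)-\sum_{i=1}^l\eta_i^H\nabla H_i(x^*)+\sum_{i=1}^l\eta_i^G\nabla G_i(x^*)=0 \tag{7}$$

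*and*

$$
\begin{aligned}
&\lambda_i\ge0\ \ (i\in I_g), &&\lambda_i=0\ \ (i\notin I_g),\\
&\eta_i^H\ge0\ \ (i\in I_{00}\cup I_{0-}), &&\eta_i^H=0\ \ (i\in I_+),\\
&\eta_i^G\ge0\ \ (i\in I_{00}\cup I_{+0}), &&\eta_i^G=0\ \ (i\in I_{0+}\cup I_{0-}\cup I_{+-}).
\end{aligned}\tag{8}
$$

**Proof.** By (2) and local minimality, $\nabla f(x^*)^Td\ge0$ on $\mathcal T(x^*)$, hence on $\mathcal L^{\rm MOD}(x^*)$. Apply Lemma 4.2 to $b=-\nabla f(x^*)^T$ and the functionals $\nabla c_\nu(x^*)^T$ $(\nu\in\mathcal I)$ and $\pm\nabla c_\nu(x^*)^T$ $(\nu\in\mathcal E)$. This yields a vector $y$ with

$$\nabla f(x^*)+\sum_\nu y_\nu\nabla c_\nu(x^*)=0,\qquad y_\nu\ge0\quad(\nu\in\mathcal I). \tag{9}$$

Name the coefficients of $g_i,h_j,-H_i,G_i$ as $\lambda_i,\mu_j,\eta_i^H,\eta_i^G$, and assign the multiplier zero to each function not listed in (3). Then (9) is precisely (7), (8). $\square$

This is [1, Theorem 5.3]. We turn to the sufficient conditions of [1, Theorems 5.4 and 5.6].

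**Theorem 4.4** *Let $x^*\in X$. If (M) holds, or if all $g_i,h_j,G_i,H_i$ are affine, then $x^*$ satisfies modified ACQ.*

**Proof.** The first case is Lemma 2.2. In the second, $x^*+td$ solves (4) for every $d\in\mathcal L^{\rm MOD}(x^*)$ and $t>0$. By Lemma 2.1, it lies in $X$ for small $t$, so $d\in\mathcal T(x^*)$. $\square$

Condition (M) requires $\nabla G_i(x^*)^T\hat d<0$ on $I_{00}\cup I_{+0}$, and this is what the proof of [1, Theorem 5.6] uses. In the preprint, the statement of [1, Lemma 5.5], to which that theorem refers, has $I_{00}\cup I_{0+}$ instead. The following example confirms that this is a misprint.

**Example 4.5** Take $n=l=1$, $m=p=0$, $H_1(x)=1$ and $G_1(x)=x^2$. Then $X=\{0\}$, and $I_{+0}=\{1\}$ at $x^*=0$. The condition as printed is vacuous, yet $\mathcal L^{\rm MOD}(0)=\mathbb R$ and $\mathcal T(0)=\{0\}$. $\diamond$

Our last statement contains [1, Theorem 5.7]. It also contains [1, Theorem 4.6], because for $I_{00}=\emptyset$ the conditions (7), (8) coincide with the KKT conditions [1, (20), (21)].

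**Theorem 4.6** *Let $x^*$ be a local minimum of (1) satisfying (L). Then modified ACQ holds, and exactly one multiplier vector satisfies (7), (8). If also $I_{00}=\emptyset$, then standard ACQ holds.*

**Proof.** Since (L) implies (M), Theorems 4.4, 4.3 and 3.1 give everything except uniqueness. The system (7), (8) is equivalent to (9), which has at most one solution under (L). $\square$

## 5 Comparison with Earlier Proofs and Final Remarks

Near $x^*$, system (4) describes one of the branch programs into which Hoheisel and Kanzow [7] decompose (1), and Lemma 2.1 follows their viewpoint. Given that lemma, one could obtain Lemma 2.2 by quoting the classical theorem that MFCQ implies ACQ. That theorem carries the whole analytic difficulty, however, so the relevant comparison is with arguments that include its proof.

The argument in [1] sets up an auxiliary system of equations, solves it by the implicit function theorem, differentiates the solution, and checks the inequalities along the resulting curve. This reaches only directions that satisfy the linearized inequalities strictly. A perturbation $d+\delta\hat d$, a second limit and the closedness of the tangent cone are then needed. The recent extension to blocks of vanishing constraints by Niederer, Hansknecht, Potschka and Kostina [13, Lemma 7 and Theorem 8] proceeds in the same way. None of these steps occurs in Lemma 2.2, which treats equations and inequalities together and reaches every direction directly.

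The closest argument in technique is the derivation of metric regularity, and from it Lyusternik's theorem, by Ekeland's principle; see Ioffe [8] and Borwein and Lewis [4, Section 7.1]. From there we take the observation that the gradient of the unsquared residual norm is a combination of constraint gradients with a unit coefficient vector. That route first proves a distance estimate on a whole neighborhood, with constants fitted to a regularity modulus, and then specializes it to the points $x^*+td$. For problem (1), Khare and Nath [9, 12] likewise pass through an error bound, obtained from enhanced Fritz John conditions, and then through calmness. The quadratic term in (5), a proximal term in the sense of Moreau [11], makes such an intermediate estimate unnecessary. It provides the minimizer, forces $v_t\to d$, and makes the right-hand side of (6) tend to zero. No modulus, radius or penalty parameter has to be chosen.

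Minimizing a penalized function and passing to the limit in normalized multipliers is the method of McShane [10]; see Haeser and Santos [5] for a recent account. These proofs deliver multipliers but not tangent vectors, so they do not give Theorems 3.1 and 4.4. Penalty methods are also central to the work of Hestenes [6] and of Bertsekas and Ozdaglar [3] on quasinormality, a condition weaker than MFCQ that is known to imply ACQ for ordinary nonlinear programs.

The statements proved here and the individual devices just listed are therefore known. Our contribution is their combination in (5), which reduces the construction of tangent vectors to the existence of a minimizer, the vanishing of the gradient there, and the compactness of the unit sphere. The construction does not produce the continuously differentiable curves of the auxiliary Lemmas 4.2 and 5.5 in [1], and none of the theorems requires them.
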